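# The Price of Sparsity in Size Transfer of Norm-Bounded Graph Convolutional Networks: An Edge Complexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Size transfer replaces a large target graph by a small source graph on which a graph convolutional network (GCN) is trained. Shu et al. (2026) obtain transfer across sparsity levels by stretching, which divides the adjacency matrix by $\sqrt{2|E|}$. We ask how many edges a source needs in order to reproduce, within $\varepsilon$, the squared loss of every fixed-depth GCN with $h$ hops and $\ell_1$-bounded weights. Consider targets with unit-energy data and a symmetric nonnegative shift operator of spectral norm at most 1 and Frobenius norm at most $\kappa$, where $\kappa\ge1$. Up to logarithmic factors, the worst-case answer is
$$\min\{\kappa^2\varepsilon^{-4},\ \varepsilon^{-2h-2}\}.$$
The upper bound uses weighted sampling and needs no graphon model or smoothness. The lower bound is for ReLU networks with at least nine layers and logarithmically many input channels. It holds against every source with nonnegative weights, including directed and synthetic ones. Stretching has $\kappa=1$, so its cost is independent of density. Mean aggregation on regular graphs of density $\rho$ has $\kappa^2=1/\rho$, and the resulting cost of sparsity cannot be avoided.

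## 1. Introduction

Training a GCN on a large graph is expensive, and the cost of message passing is proportional to the number of edges. A common remedy is to train on a smaller graph, obtained by sampling (Hamilton et al., 2017; Chen et al., 2018; Zeng et al., 2020) or synthesized by graph condensation (Jin et al., 2022).

Transferability theory explains when this works. Building on generalized graphons (Borgs et al., 2018; Ji et al., 2024), Shu et al. (2026) bound the transfer error between graphs of different sparsity. They assume a rapidly decaying graphon and a Lipschitz signal, and they use the stretched operator $A/\sqrt{2|E|}$. At a fixed truncation length, their sampling error is of order $n^{-1/4}$ for $n$ nodes. Accuracy $\varepsilon$ then takes order $\varepsilon^{-8}$ edges.

This leaves three questions. Are the model assumptions needed? How few edges suffice if the source may be designed freely? Is sparsity harmless in itself, or only under this normalization?

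Our starting point is that stretching gives every graph operator Frobenius norm exactly one. We show that this norm governs the worst-case size of a source that preserves the squared loss of all norm-bounded networks. Our contributions, for fixed depth and the targets described in the abstract, are the following.

- **A lower bound against all nonnegatively weighted sources.** Up to logarithms, some targets require $\min\{\kappa^2\varepsilon^{-4},\varepsilon^{-2h-2}\}$ edges, even if the source is built with full knowledge of the target. ReLU networks with nine layers, logarithmically many inputs and polylogarithmic width already force this.
- **A matching upper bound.** Weighted sampling attains this size on every target, uniformly over weights and hidden widths.
- **The role of stretching.** Stretched GCNs need $\tilde O(\varepsilon^{-4})$ edges at every density. For ReLU networks with at least eleven layers and three hops, the exponent 4 is optimal even with one input channel and signed source edges. With mean aggregation and $h\ge2$, the cost instead grows as the inverse density until it reaches that of neighbor sampling.

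*Table 1.* Number of source edges at accuracy $\varepsilon$.

| Work | Targets | Edges | Lower bound |
|---|---|---|---|
| Keriven et al. (2020); Keriven & Viegas (2026) | Latent position models of density $\rho$ | $\tilde O(\varepsilon^{-4}/\rho)$ | – |
| Sato et al. (2022) | Bounded inputs, one fixed network | $\tilde O(\varepsilon^{-2h})$ per node | Queries, $h=1$ |
| Shu et al. (2026) | Smooth generalized graphons, fixed truncation | $O(\varepsilon^{-8})$ | – |
| **This paper** | All graphs satisfying AS1–AS2 | $\tilde\Theta(\min\{\kappa^2\varepsilon^{-4},\varepsilon^{-2h-2}\})$ | All nonnegative sources |

*Note:* The first three rows convert published rates into edge counts, and their error criteria differ from ours. Tildes hide logarithmic factors. Theorem 5.1 gives the conditions for the last row.

## 2. Related Work

**Transfer under Graph Models.** Ruiz et al. (2020) study transfer through dense graphons, and Le & Jegelka (2023) through limit operators. Keriven et al. (2020) obtain a sampling error of order $(\rho n)^{-1/2}$ in latent position models. Keriven & Viegas (2026) develop a theory of risk transfer in such models. The first branch of our upper bound agrees with their edge count and extends it to arbitrary targets. Levin & Chandrasekaran (2026) prove $n^{-1/2}$ sketching rates for several classes of graph networks. These rates are upper bounds for particular samplers.

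**Sampling and Condensation.** Sato et al. (2022) show that neighbor sampling approximates one embedding of a fixed $h$-layer network with $\tilde O(\varepsilon^{-2h})$ queries, and that this is optimal for one layer. We bound the size of a single graph that must serve all networks, which is a different problem from their open question on queries. Graph condensation (Jin et al., 2022) optimizes a synthetic source. Gupta et al. (2026) argue that its size should account for edges as well as nodes. Lower bounds for cut sketches (Andoni et al., 2016; Carlson et al., 2019) also exhibit the degree scale $\varepsilon^{-2}$. There the vertex set is fixed and arbitrary cuts may be queried. Our source chooses its own nodes and features and is observed only through network losses.

**Tools.** Our samplers adapt GraphSAGE, FastGCN and GraphSAINT. Their analysis uses layerwise Rademacher bounds (Bartlett & Mendelson, 2002) and the majorant construction of Rubio de Francia (1984). The lower bound uses limited independence from codes (Alon et al., 1986) and the fourth moment method (Berger, 1997).

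## 3. The Source and Target Graph Model

**Definition 3.1** (Data graph). A data graph $H$ consists of a finite node set, an entrywise nonnegative shift matrix $S$, node weights $\nu_i\ge0$, features $x(i)\in\mathbb R^F$ and labels $y(i)\in\mathbb R$. Its size $e(H)$ is the number of nonzero entries of $S$. We write
$$\langle f,g\rangle_H=\sum_i\nu_if(i)g(i),\qquad \|f\|_H^2=\langle f,f\rangle_H.$$

A *source* may be any data graph. It may be directed, its weights and features may be unbounded, and it may contain auxiliary nodes with $\nu_i=0$.

For a simple graph with adjacency matrix $A$ and nonempty edge set $E$, the *stretched* data graph has
$$S=A/\sqrt{2|E|},\qquad \nu_i=1/\sqrt{2|E|}.\tag{1}$$
This is the finite form of the stretched graphon in Shu et al. (2026). In particular, $\|f\|_H$ is the $L^2(\mathbb R_+)$ norm of the stretched step function induced by $f$. More generally, $A/\gamma$ has Frobenius norm $\sqrt{2|E|}/\gamma$. This norm therefore measures how far a normalizer $\gamma$ falls below the stretching one.

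## 4. Norm-Bounded Graph Convolutional Networks

Fix a depth $L\ge1$ and a hop budget $h\ge1$. A network has filter orders $R_1,\dots,R_L\ge0$ with $\sum_lR_l\le h$. Its channels are
$$f^0_a=x_a,\qquad f^l_a=\sigma\Big(\sum_{a'}\sum_{r=0}^{R_l}w^l_{aa'r}S^rf^{l-1}_{a'}\Big).\tag{2}$$
Hidden widths are arbitrary. The last layer has one channel, whose value on $H$ is denoted $\Phi_H$. Each pair of channels has its own filter, as in Ruiz et al. (2020). Shu et al. write these filters as multiples of a common one, but their estimates use only a bound on each filter.

**Definition 4.1** (Transfer gap). The risk of $\Phi$ on $H$ is $\mathcal R_H(\Phi)=\|\Phi_H-y\|_H^2$, and
$$\operatorname{gap}(G,H)=\sup_\Phi|\mathcal R_G(\Phi)-\mathcal R_H(\Phi)|.$$
The supremum is over all networks (2) satisfying AS3 below.

The supremum covers weights learned on the source. If the gap is at most $\varepsilon$, any risk minimizer on $H$ is $2\varepsilon$-optimal on $G$.

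## 5. Main Result

We state the main theorem first, followed by the two lemmas on which it rests. Assumptions AS1 and AS2 concern only the target.

**AS1.** The target shift is symmetric, with $\|S\|_{\rm op}\le1$ and $\|S\|_{\rm F}\le\kappa$, where $\kappa\ge1$. All node weights equal some $\mu>0$.

**AS2.** The target data have energy $\sum_i\mu\max\{\|x(i)\|_\infty,|y(i)|\}^2\le1$.

**AS3.** The activation $\sigma$ is a fixed 1-Lipschitz function with $\sigma(0)=0$. Every channel satisfies $\sum_{a',r}|w^l_{aa'r}|\le B$, for a fixed $B\ge1$.

### 5.1. Edge Complexity of Size Transfer

Define
$$k(\varepsilon,\kappa)=\sup_G\ \min\{e(H):\operatorname{gap}(G,H)\le\varepsilon\},$$
where $G$ ranges over targets satisfying AS1 and AS2. Put
$$D_+=\frac{\log(2F)}{\varepsilon^2},\qquad D_-=\frac1{\varepsilon^2\log_2^{20}(1/\varepsilon)}.$$

**Theorem 5.1** (Edge Complexity). *Let $0<\varepsilon<1$ and $\kappa\ge1$.*

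*(i) There is a constant $C=C(L,h,B)$ such that*
$$k(\varepsilon,\kappa)\le C\min\{\kappa^2D_+^2,\ D_+^{h+1}\}.$$

*(ii) There are constants $c,\varepsilon_0>0$, depending only on $h$, with the following property. If $\sigma$ is ReLU, $L\ge9$, $F\ge2h\log_2(1/\varepsilon)$ and $\varepsilon\le\varepsilon_0$, then*
$$k(\varepsilon,\kappa)\ge c\min\{\kappa^2D_-^2,\ D_-^{h+1}\}$$
*(proof in Appendix C).*

The bounds match up to powers of $\log(1/\varepsilon)$ when, in addition, $F$ is polynomial in $1/\varepsilon$. The two branches meet at $\kappa^2\approx\varepsilon^{-2(h-1)}$. Below this value, a sampled subgraph has nearly optimal size. Above it, a forest of sampled neighborhoods does. In the worst case, each additional hop then costs a factor of about $\varepsilon^{-2}$, whichever nonnegative source is used.

### 5.2. Incompressibility of Hamming Graphs

Let $q=2^b$ with $b\ge1$, and let $b\le m\le hb$. Split each $\omega\in\Omega=\{0,1\}^m$ into $t=\lceil m/b\rceil\le h$ blocks $\omega^{(0)},\dots,\omega^{(t-1)}$. Block 0 has at most $b$ bits, and the others have exactly $b$. Let $J\ne\emptyset$ index the blocks with exactly $b$ bits.

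Join two strings if they differ in exactly one block and that block is in $J$. The result is a disjoint union of Hamming graphs, with degree $|J|(q-1)$ and adjacency matrix $A$. For $\theta\in[1/2,1]$, let $G_{m,b,\theta}$ have shift
$$T=\lambda A,\qquad\lambda=\frac{\theta}{|J|(q-1)},$$
node weights $2^{-m}$, labels zero, and features $x_a(\omega)=2\omega_a-1$ for $a\le m$. Any further input channels are zero.

**Lemma 5.2** (Incompressibility). *Let $\sigma$ be ReLU, $L\ge9$ and $F\ge m$. There is $c_h>0$, depending only on $h$, such that $G=G_{m,b,\theta}$ and every source $H$ satisfy*
$$\operatorname{gap}(G,H)\ge\frac{c_h}{m^{10}\sqrt q}\left(1-\frac{e(H)}{e(G)}\right)$$
*(proof in Appendix A).*

Thus saving even one percent of the edges causes an error of order $q^{-1/2}$, up to logarithms.

The proof assigns a string in $\Omega$ to each source node, whatever its features are. One family of networks checks that the nodes carrying the loss are spread over block 0. A second checks that nodes reached from them see the correct neighboring strings. Each hop forces the source to spread over one more block, until it must contain almost every edge of the target.

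### 5.3. Convergence of Sampled Sources

**Lemma 5.3** (Sampled Sources). *Under AS1–AS3, for each integer $d\ge2$ there are random sources $H_1,H_2$ with*
$$\mathbb E\operatorname{gap}(G,H_j)\le C\sqrt{\frac{\log(2F)}d}\quad(j=1,2),$$
$$\mathbb E\,e(H_1)\le8\kappa^2d^2,\qquad e(H_2)\le hd^{h+1},$$
*where $C=C(L,h,B)$. Their nodes and edges are reweighted copies of nodes and edges of $G$ (proof in Appendix B).*

The target may have hubs and unbounded features. A change of measure deals with both, turning the target into a kernel with bounded degrees and bounded signals. The $L^2$ norm of that kernel is exactly $\|S\|_{\rm F}$.

## 6. Examples

We apply the result to two normalizations. Proofs are in Appendix C.

**Corollary 6.1** (Stretched GCNs). *Every stretched simple graph satisfying AS2 has a source with gap at most $\varepsilon$ and at most $C\varepsilon^{-4}\log^2(2F)$ edges.*

*Conversely, let $\sigma$ be ReLU, $F=1$, $L\ge11$ and $h\ge3$. For all small $\varepsilon$, there are arbitrarily large and arbitrarily sparse stretched targets satisfying AS2 for which every source with gap at most $\varepsilon$ has*
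$$e(H)\ge c\,\varepsilon^{-4}\log^{-56}(1/\varepsilon).$$
*This holds even if the source shift may have negative entries.*

This lower bound also applies to the output distance used by Shu et al. Suppose a stretched source has $L^2(\mathbb R_+)$ output distance at most $\varepsilon\le1$ from the target for every network, even with a separate node ordering for each. The hard targets have zero labels and $\|\Phi_G\|_G\le B^L$. Giving the source zero labels, the reverse triangle inequality yields a gap of at most $(2B^L+1)\varepsilon$.

**Corollary 6.2** (Mean Aggregation). *Let $0<\rho\le1/2$. Restrict the targets to regular simple graphs with degree at least $\rho N$, where $N$ is the number of nodes, with $S=A/\deg$, $\mu=1/N$ and data satisfying AS2. Under the conditions of Theorem 5.1(ii), the worst-case number of source edges lies between*
$$c\min\{D_-^2/\rho,\ D_-^{h+1}\}\quad\text{and}\quad C\min\{D_+^2/\rho,\ D_+^{h+1}\}.$$

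On a regular graph of degree $\rho N$, the stretched operator equals $\sqrt\rho$ times the mean aggregator. Stretching therefore avoids the cost of sparsity by shrinking each hop by $\sqrt\rho$. At full strength, two hops already cost $\tilde\Theta(\min\{\varepsilon^{-4}/\rho,\varepsilon^{-6}\})$ edges.

## 7. Conclusion

Up to logarithms, the Frobenius norm of the shift and the number of hops determine how many edges are needed in the worst case to preserve the loss of all norm-bounded ReLU GCNs. This gives stretching a guarantee free of model assumptions, and quantifies the cost of a smaller normalizer.

The results have limits. The upper bound concerns risks on weighted sources, and its sampler reads the whole target. The hard targets are not drawn from a family with uniformly bounded Lipschitz constants, so smooth families may admit smaller sources. The logarithmic factors are not optimized. We do not know whether signed edges can reduce the cost when $\kappa$ is large and $h\ge2$.

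## A. Incompressibility of Hamming Graphs: Proof

Throughout this appendix, $\sigma(z)=z_+=\max(z,0)$. It suffices to use networks with $B=1$. The symbol $T$ denotes the fixed target matrix, while $S$ denotes the shift of the graph on which a network is evaluated.

### A.1. Random Quadratic Signs

Let $Q_0,\dots,Q_{t-1}$ be independent, uniformly random multilinear polynomials over $\mathbb F_2$ of degree at most two, one for each block. Put
$$\chi(\omega)=\prod_{j=0}^{t-1}(-1)^{Q_j(\omega^{(j)})}.$$

**Lemma A.1.** *For every $c\in\mathbb R^\Omega$,*
$$\mathbb E\Big|\sum_\omega c(\omega)\chi(\omega)\Big|\ge3^{-t/2}\|c\|_2.$$

*Proof.* The values of $Q_j$ at any four or fewer distinct points are independent and uniform. Otherwise, every quadratic would sum to zero over some nonempty set of at most four points. Constants force this set to have even size. Linear functions then force it to be an affine plane. But a product of two suitable affine functions equals one at exactly one point of that plane, a contradiction.

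If $\xi_\eta$ are four-wise independent uniform signs, independent of real random variables $Z_\eta$, then
$$\mathbb E\Big(\sum_\eta\xi_\eta Z_\eta\Big)^4\le3\,\mathbb E\Big(\sum_\eta Z_\eta^2\Big)^2\le3\Big(\sum_\eta(\mathbb EZ_\eta^4)^{1/2}\Big)^2.$$
Let $Z=\sum_\omega c(\omega)\chi(\omega)$. Induction over the blocks gives $\mathbb EZ^4\le3^t\|c\|_2^4$, and $\mathbb EZ^2=\|c\|_2^2$. The claim follows from Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. ∎

### A.2. Test Networks

At any node of any data graph, define a *string* $\omega\in\Omega$ and a *gate* $u$ by
$$\omega_a=\mathbf 1\{x_a>0\},\qquad u=\Big(|x_1|-\sum_{a=1}^m\big||x_a|-|x_1|\big|\Big)_+.$$
Then $0\le u\le\min_{a\le m}|x_a|$. On the target, $u=1$ and each node is its own string.

For a polynomial $Q$ of degree at most two, let $\psi_Q=u\,(-1)^{Q(\omega)}$. For each realization of $\chi$, define
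$$\delta=S\big(u\,\chi(\omega)\big)-u\,(T\chi)(\omega).\tag{3}$$
This residual vanishes identically on the target.

**Lemma A.2.** *Let $g=\psi_Q$, or let $g=S^j|\delta|$ with $0\le j\le h-1$. There is an absolute constant $C_0$ such that*
$$|\langle u,g\rangle_H-\langle u,g\rangle_G|\le\beta:=C_0m^{10}\operatorname{gap}(G,H).$$

*Proof.* Say that an expression has *cost $K$ at layer $l$* if, on every data graph, it equals a fixed linear combination of layer-$l$ channels whose coefficients have total absolute value at most $K$. Costs add under sums. If $g_0,\dots,g_R$ have total cost $K$, then $(\sum_rS^rg_r)_+$ has cost $K$ at a following layer of order $R$. Channels at layers $l\ge1$ are nonnegative, so they can be copied forward.

The first five layers have order zero and compute the following.

| Layer | Expressions | Cost of each |
|---|---|---|
| 1 | $(x_a)_+$ and $\lvert x_a\rvert$ | $O(1)$ |
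| 2 | $\big\lvert\lvert x_a\rvert-\lvert x_1\rvert\big\rvert$ | $O(1)$ |
| 3 | $u$ | $O(m)$ |
| 4 | $u\omega_a=u-(u-(x_a)_+)_+$ | $O(m)$ |
| 5 | $u\omega_a\omega_{a'}=(u\omega_a+u\omega_{a'}-u)_+$ | $O(m)$ |

Let $N\in\{0,\dots,2m^2\}$ count the monomials of $Q$ that equal one at $\omega$. Then $z=uN$ has cost $O(m^3)$ at layer 5. For every integer $s$,
$$(z-(s-1)u)_+-2(z-su)_++(z-(s+1)u)_+=u\,\mathbf 1\{N=s\}.\tag{4}$$
Summing (4) with signs $(-1)^s$ gives $\psi_Q$ with cost $O(m^5)$ at layer 6, which also has order zero.

Let $\chi_{-j}$ be $\chi$ without its $j$-th factor, and let $s_j=\sum_\eta(-1)^{Q_j(\eta)}$. Then
$$T\chi=\lambda\sum_{j\in J}(s_j\chi_{-j}-\chi).$$
The coefficients have total absolute value at most $\lambda|J|(q+1)\le3$. Hence $u\,(T\chi)(\omega)$ also has cost $O(m^5)$ at layer 6.

Layer 7, of order one, gives $|\delta|$. Layer 8, of order $h-1$, gives $|u\pm g|$. Layer 9, of order zero, outputs $\Phi^\pm=|u\pm g|/K$ with $K=O(m^5)$. Any further layers copy this output. The width is $O(hm^2)$.

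If $\Phi$ is a network, so are $\Phi/2$ and $0$. For any labels,
$$\|\Phi\|^2=2\big[\mathcal R(\Phi)-2\mathcal R(\Phi/2)+\mathcal R(0)\big].$$
Thus $\|\Phi^\pm\|^2$ differs between $G$ and $H$ by at most $8\operatorname{gap}(G,H)$. The identity $4\langle u,g\rangle=K^2(\|\Phi^+\|^2-\|\Phi^-\|^2)$ completes the proof. ∎

### A.3. Proof of Lemma 5.2

Let $S$ and $\nu$ belong to the source, and write $u_i$ and $\omega(i)$ for the gate and string of node $i$. Let $\vec E$ be the set of ordered adjacent pairs of the target. Norms of vectors indexed by strings are unweighted. Put
$$\tau=\beta\sqrt{3^hhq}.$$

**Step 1: Reached nodes see the correct strings.** Define
$$c_i(\omega')=\sum_{i':\,\omega(i')=\omega'}S_{ii'}u_{i'},\qquad c_i^*(\omega')=u_i\,T(\omega(i),\omega').$$
By (3), $\delta(i)=\sum_{\omega'}(c_i-c_i^*)(\omega')\chi(\omega')$. Every string has at most $hq$ neighbors, so Cauchy–Schwarz and Lemma A.1 give
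$$\sum_{\omega'\sim\omega(i)}|c_i(\omega')-c_i^*(\omega')|\le\sqrt{3^hhq}\ \mathbb E|\delta(i)|.\tag{5}$$

For $0\le j<t$, let $\alpha_j=(S^\top)^j(\nu u)$. This vector is nonnegative and does not depend on $\chi$. Since $\delta=0$ on the target, Lemma A.2 shows that every realization of $\chi$ satisfies
$$\sum_i\alpha_j(i)|\delta(i)|=\langle u,S^j|\delta|\rangle_H\le\beta.\tag{6}$$
Set
$$p_j(\omega)=\sum_{i:\,\omega(i)=\omega}\alpha_j(i)u_i,\qquad\Pi_j(\omega,\omega')=\sum_{i:\,\omega(i)=\omega}\alpha_j(i)c_i(\omega').$$
Multiply (5) by $\alpha_j(i)$, sum over $i$, and apply (6). This yields
$$\sum_{(\omega,\omega')\in\vec E}\big|\Pi_j(\omega,\omega')-p_j(\omega)T(\omega,\omega')\big|\le\tau.\tag{7}$$

We have $p_{j+1}(\omega')=\sum_\omega\Pi_j(\omega,\omega')$ and $\Pi_j\ge0$. Hence (7) implies $\|(Tp_j-p_{j+1})_+\|_1\le\tau$. The matrix $T$ is nonnegative with column sums at most one, so by induction
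$$\|(T^jp_0-p_j)_+\|_1\le j\tau.\tag{8}$$

**Step 2: Almost every string is reached.** Let $\bar p$ be the marginal of $p_0$ on block 0, and let $\bar\mu$ be the uniform distribution on that block. Lemma A.2 with $g=\psi_{Q_0}$ gives
$$\Big|\sum_\eta(\bar p-\bar\mu)(\eta)(-1)^{Q_0(\eta)}\Big|\le\beta.$$
By Lemma A.1 for one block, $\|\bar p-\bar\mu\|_1\le\sqrt{3q}\,\beta\le\tau$.

Let $M_j$ be the matrix that averages over block $j$, and let $M=M_1\cdots M_{t-1}$, with $M=I$ if $t=1$. Then $Mp_0(\omega)=q^{-(t-1)}\bar p(\omega^{(0)})$, so
$$\|Mp_0-2^{-m}\mathbf 1\|_1\le\tau.\tag{9}$$
For $j\ge1$, we have entrywise $M_j\le(I+A)/q\le2h(I+T)$, because $1/(\lambda q)\le2h$. With $c_0=(4h)^{-h}$, the binomial theorem gives $c_0M\le\sum_{j<t}T^j$. Put $p=\sum_{j<t}p_j$. By (8) and (9),
$$\|(c_02^{-m}\mathbf 1-p)_+\|_1\le c_0\tau+\sum_{j<t}j\tau\le h^2\tau.\tag{10}$$

**Step 3: Almost every edge is present.** Call $(\omega,\omega')\in\vec E$ *missing* if no nonzero entry $S_{ii'}$ has $\omega(i)=\omega$ and $\omega(i')=\omega'$. Let $\zeta$ be the fraction of $\vec E$ that is missing. Each nonzero entry accounts for at most one pair, so $\zeta\ge1-e(H)/e(G)$.

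Every $\Pi_j$ vanishes on missing pairs. Summing (7) over $j<t$ gives
$$\sum_{\text{missing}}p(\omega)T(\omega,\omega')\le h\tau.$$
The row sums of $T$ equal $\theta\le1$, so (10) gives
$$c_0\theta\zeta=\sum_{\text{missing}}c_02^{-m}T(\omega,\omega')\le h\tau+h^2\tau.$$
Therefore $\zeta\le4h^2\tau/c_0$. Substituting the definitions of $\tau$ and $\beta$ proves the lemma. ∎

### A.4. Stretched Targets with One Input Channel

**Lemma A.3.** *Let $F=1$, $L\ge11$, $h\ge3$ and $q=2^b\ge4$. There is a stretched simple graph $G$ with zero labels, satisfying AS2, such that every source $H$, possibly with a signed shift, satisfies*
$$e(H)\ge q(q-1)-C_1q^{5/2}b^{14}\operatorname{gap}(G,H),$$
*where $C_1$ is an absolute constant.*

*Proof.* Take a clique on $\Omega=\{0,1\}^b$ and disjoint sets $V_1,\dots,V_b$ of $\lfloor q/b\rfloor$ further nodes each. Join $\omega$ to all of $V_a$ when $\omega_a=1$, and add no other edges. Then $s=\sqrt{2|E|}$ lies in $[q,\sqrt2q]$. Set $x=-1/2$ on $\Omega$ and $x=a/(2b)$ on $V_a$. The energy is at most $1/2$.

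On this graph, $\mathbf 1_\Omega=2(-x)_+$. The function $v=(2s/q)S\mathbf 1_\Omega$ is nonnegative and equals one on every $V_a$. Identity (4), applied to $2bx_+$ and $v$ in place of $z$ and $u$, computes $\mathbf 1_{V_a}$ at layer 2 with cost $O(b)$. The expression
$$\tilde x_a=\frac{2s}{|V_a|}\,S\mathbf 1_{V_a}-\mathbf 1_\Omega$$
equals $2\omega_a-1$ on $\Omega$ and zero elsewhere. Its positive and negative parts have cost $O(b^2)$ at layer 3. On a source, the same network expressions define some real numbers $\tilde x_a(i)$.

Use the construction of Section A.2 with inputs $\tilde x_a$, $m=b$ and $t=1$, where $T$ is the clique adjacency matrix divided by $s$. We need only the tests $g=\psi_{Q_0}$ and $g=|\delta|$. They use eleven layers and three hops, and have $K=O(b^7)$. Thus Lemma A.2 holds for them with $\beta=O(b^{14})\operatorname{gap}(G,H)$.

On the target, $u=\mathbf 1_\Omega$ and $\delta=0$ on $\Omega$, so $\langle u,|\delta|\rangle_G=0$. With $\tau=\sqrt{3q}\,\beta$, the arguments above give (7) for $j=0$ and $\|p_0-s^{-1}\mathbf 1\|_1\le\tau$. They use only $\alpha_0=\nu u\ge0$, so the signs of the source edges play no role.

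As in Step 3, $\sum_{\text{missing}}s^{-2}\le2\tau$. Hence at most $4q^2\tau$ of the $q(q-1)$ ordered clique edges are missing. ∎

## B. Convergence of Sampled Sources: Proof

Here $S$ is the target shift and $V$ is its node set. Constants $C$ depend only on $L,h,B$, and $\ell=\log(2F)$.

### B.1. Change of Measure

Define
$$\phi^0(i)=\max\{\|x(i)\|_\infty,|y(i)|\}+(\mu|V|)^{-1/2},\qquad\phi=\sum_{r\ge0}2^{-r}S^r\phi^0.$$
Then $\phi\ge\phi^0>0$, $S\phi\le2\phi$ and $Z:=\|\phi\|_G^2\le16$. Put
$$\pi_i=\frac{\mu\phi_i^2}Z,\qquad P_{ij}=\frac{S_{ij}\phi_j}{\phi_i},\qquad W(i,j)=\frac{P_{ij}}{\pi_j}=\frac{ZS_{ij}}{\mu\phi_i\phi_j}.$$
The vector $\pi$ is a probability distribution, $W$ is symmetric, and
$$\sum_jW(i,j)\pi_j=\sum_jP_{ij}\le2,\qquad\sum_{i,j}W(i,j)^2\pi_i\pi_j=\|S\|_{\rm F}^2\le\kappa^2.\tag{11}$$

The normalized channels $g^l_a=f^l_a/\phi$ satisfy (2) with shift $P$ and node-dependent activations $\sigma_i(z)=\sigma(\phi_iz)/\phi_i$. These are 1-Lipschitz and vanish at zero. The inputs $g_a^0$ and labels $\bar y=y/\phi$ are bounded by one, and
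$$\mathcal R_G(\Phi)=Z\sum_i\pi_i\Lambda_\Phi(i),\qquad\Lambda_\Phi=(g^L-\bar y)^2.$$

Now take a finite set $U$, a map $\iota:U\to V$, a nonnegative matrix $\hat P$ on $U$ and a probability vector $\hat\pi$ on $U$. They define a source $H$ with features $x\circ\iota$, labels $y\circ\iota$, and
$$\hat S_{vv'}=\frac{\phi_{\iota(v)}\hat P_{vv'}}{\phi_{\iota(v')}},\qquad\nu_v=\frac{Z\hat\pi_v}{\phi_{\iota(v)}^2}.\tag{12}$$
Let $\hat g^l_a$ be its channels divided by $\phi\circ\iota$. They satisfy (2) with shift $\hat P$ and activations $\sigma_{\iota(v)}$, and
$$\mathcal R_H(\Phi)=Z\sum_v\hat\pi_v\big(\hat g^L(v)-\bar y(\iota(v))\big)^2.$$

### B.2. Complexity of the Target Channels

For a class $\mathcal C$ of functions on $V$, let $\operatorname{Rad}(\mathcal C)$ be the least constant such that
$$\mathbb E\sup_{g\in\mathcal C}\Big|\sum_{s=1}^n\xi_sc_sg(i_s)\Big|\le\operatorname{Rad}(\mathcal C)\|c\|_2$$
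for all $n$, all $c\in\mathbb R^n$ and all $i_1,\dots,i_n\in V$. Here the $\xi_s$ are independent uniform signs.

We use two standard facts (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

- *Symmetrization.* For independent $X_s$,
$$\mathbb E\sup_g\Big|\sum_s\big(g(X_s)-\mathbb Eg(X_s)\big)\Big|\le2\,\mathbb E\sup_g\Big|\sum_s\xi_sg(X_s)\Big|.$$
- *Contraction.* For a bounded set of vectors $z$ and 1-Lipschitz maps $\varphi_s$ vanishing at zero,
$$\mathbb E\sup_z\Big|\sum_s\xi_s\varphi_s(z_s)\Big|\le2\,\mathbb E\sup_z\Big|\sum_s\xi_sz_s\Big|.$$

Let $\mathcal F$ consist of the constant function 1 and all functions $P^rg^l_a$ with $r\le h$ and $l\le L$, over all networks.

**Lemma B.1.** *Functions in $\mathcal F$ are bounded by $C$. Both $\operatorname{Rad}(\mathcal F)$ and $\operatorname{Rad}(\{\Lambda_\Phi\})$ are at most $C\sqrt\ell$.*

*Proof.* Boundedness follows from (11) and AS3. The subgaussian maximal inequality gives $\operatorname{Rad}(\{g_a^0\})\le\sqrt{2\ell}$. The quantity $\operatorname{Rad}$ is subadditive over unions and unchanged by taking absolutely convex hulls. The activations increase it by a factor of at most two, by contraction with $\varphi_s(z)=c_s\sigma_{i_s}(z/c_s)$ for $c_s\ne0$.

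Applying $P$ also costs a factor of at most two. Indeed, write $Pg(i_s)=a_s\mathbb Eg(I_s)$, where $a_s\le2$ is the row sum and the $I_s$ are independent draws from the normalized rows. If $a_s=0$, choose $I_s$ arbitrarily. Jensen's inequality gives
$$\mathbb E_\xi\sup_g\Big|\sum_s\xi_sc_sPg(i_s)\Big|\le\mathbb E_I\mathbb E_\xi\sup_g\Big|\sum_s\xi_sc_sa_sg(I_s)\Big|\le2\operatorname{Rad}(\mathcal C)\|c\|_2.$$
Induction over the layers bounds $\operatorname{Rad}(\mathcal F)$.

Finally, $\Lambda_\Phi(i)-\bar y(i)^2$ is a function of $g^L(i)$ that vanishes at zero and is $C$-Lipschitz on the relevant bounded interval. One more contraction proves the last claim. ∎

### B.3. Propagation of Sampling Errors

Define the local error and the loss-sampling error by
$$\eta(v)=\sup_{g\in\mathcal F}\big|\hat P(g\circ\iota)(v)-Pg(\iota(v))\big|,\qquad\eta_0=\sup_\Phi\Big|\sum_v\hat\pi_v\Lambda_\Phi(\iota(v))-\sum_i\pi_i\Lambda_\Phi(i)\Big|.$$

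**Lemma B.2.** *If the row sums of $\hat P$ are at most 4, then*
$$\operatorname{gap}(G,H)\le C\Big(\eta_0+\sum_{r=0}^{h-1}\hat\pi^\top\hat P^r\eta\Big).$$

*Proof.* For a normalized target channel $g$ and $r\le h$, telescoping gives the pointwise bound
$$|\hat P^r(g\circ\iota)-(P^rg)\circ\iota|\le\sum_{s<r}\hat P^s\eta.$$
Let $h_l=R_1+\dots+R_l$. We claim that
$$|\hat g^l_a-g^l_a\circ\iota|\le B^l\sum_{s<h_l}\hat P^s\eta.$$
Both sides vanish for $l=0$. If the claim holds at layer $l-1$, then for $r\le R_l$,
$$|\hat P^r\hat g_a^{l-1}-(P^rg_a^{l-1})\circ\iota|\le B^{l-1}\sum_{r\le s<r+h_{l-1}}\hat P^s\eta+\sum_{s<r}\hat P^s\eta\le B^{l-1}\sum_{s<h_l}\hat P^s\eta.$$
AS3 completes the induction.

Both normalized outputs are bounded by $B^L4^h$, and the squared loss is $C$-Lipschitz on this range. The two risk formulas in Section B.1 now give the lemma. ∎

If $\hat\pi$ is uniform on at least $d$ nodes whose images are independent draws from $\pi$, symmetrization and Lemma B.1 give
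$$\mathbb E\eta_0\le C\sqrt{\ell/d}.\tag{13}$$

### B.4. Proof of Lemma 5.3

**The subgraph source $H_1$.** Take $n=\lceil\kappa^2d\rceil$ nodes with independent images of law $\pi$, and let $\hat\pi$ be uniform. Write $W_{vv'}=W(\iota(v),\iota(v'))$. Given the images, set independently for each unordered pair of distinct nodes
$$Y_{vv'}=Y_{v'v}=\begin{cases}\max\{W_{vv'},\kappa^2\}&\text{with probability }\min\{1,W_{vv'}/\kappa^2\},\\0&\text{otherwise.}\end{cases}$$
Set $Y_{vv}=0$. The conditional mean of an off-diagonal entry is $W_{vv'}$. By (11),
$$\mathbb EY_{vv'}^2\le\mathbb EW_{vv'}^2+\kappa^2\mathbb EW_{vv'}\le3\kappa^2.$$
The expected number of nonzero entries is at most $2n^2/\kappa^2\le8\kappa^2d^2$.

Let $P'=Y/(n-1)$, with local error $\eta'$. Given $\iota(v)$, the pairs $(\iota(v'),Y_{vv'})$ for $v'\ne v$ are independent and identically distributed, and $Y_{vv'}g(\iota(v'))$ has mean $Pg(\iota(v))$. Symmetrization and Lemma B.1 give
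$$\mathbb E\eta'(v)\le\frac{C\sqrt\ell}{n-1}\,\mathbb E\Big(\sum_{v'}Y_{vv'}^2\Big)^{1/2}\le C\sqrt{\ell/d}.$$

Call $v$ *heavy* if its row sum in $P'$ exceeds 4. Since $1\in\mathcal F$, that row sum is at most $2+\eta'(v)$. For a heavy node it is therefore at most $2\eta'(v)$.

Obtain $\hat P$ from $P'$ by setting all heavy rows and columns to zero. By symmetry, the removed entries sum to at most $4\sum_v\eta'(v)$. Functions in $\mathcal F$ are bounded, so $\sum_v\eta(v)\le C\sum_v\eta'(v)$. All row and column sums of $\hat P$ are at most 4, whence
$$\mathbb E\,\hat\pi^\top\hat P^r\eta\le4^r\,\mathbb E\,\hat\pi^\top\eta\le C\sqrt{\ell/d}\qquad(r<h).$$
Define $H_1$ by (12). Lemma B.2 and (13) bound its expected gap.

**The forest source $H_2$.** Take $d$ roots with independent images of law $\pi$, and let $\hat\pi$ be uniform on the roots. For a node $v$ of depth less than $h$, let $a_v=\sum_jP_{\iota(v)j}\le2$. If $a_v>0$, give $v$ exactly $d$ children, with independent images of law $P_{\iota(v),\cdot}/a_v$. Set $\hat P_{vv'}=a_v/d$ for each child $v'$, and set all other entries to zero. There are at most $d^2+\dots+d^{h+1}\le hd^{h+1}$ edges.

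Condition on the forest down to depth $r<h$. The vector $\hat\pi^\top\hat P^r$ is then fixed, is supported at depth $r$, and has total mass at most $2^r$. By symmetrization and Lemma B.1, each node at that depth has conditional expected local error at most $C\sqrt{\ell/d}$. Define $H_2$ by (12). Lemma B.2 and (13) complete the proof. ∎

## C. Edge Complexity: Proof

**Proof of Theorem 5.1(i).** Choose $d\le CD_+$ large enough that the expected gaps in Lemma 5.3 are at most $\varepsilon/4$. By Markov's inequality, with probability at least $1/2$ the source $H_1$ has gap at most $\varepsilon$ and at most $32\kappa^2d^2$ edges. With probability at least $3/4$, the source $H_2$ has gap at most $\varepsilon$. Take the smaller of two successful realizations. ∎

**Proof of Theorem 5.1(ii).** Put $c_1=\min\{1,c_h^2/(4(2h)^{20})\}$. Let $q=2^b$ be the largest power of two not exceeding $c_1D_-$. For small $\varepsilon$ we have $q\ge2$. Set
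$$m=\min\{b+\lfloor\log_2\kappa^2\rfloor,\ hb\}.\tag{14}$$
Then $m\le2h\log_2(1/\varepsilon)\le F$ and $m^{10}\sqrt q\,\varepsilon\le c_h/2$.

The target $G=G_{m,b,1/2}$ has energy one and spectral norm $1/2$. Also
$$\|T\|_{\rm F}^2=\frac{2^m}{4|J|(q-1)}\le2^{m-b}\le\kappa^2,$$
so AS1 and AS2 hold. By Lemma 5.2, any source with gap at most $\varepsilon$ satisfies
$$e(H)\ge\frac{e(G)}2\ge\frac{2^mq}4\ge\frac18\min\{\kappa^2q^2,\ q^{h+1}\}.$$
Since $q>c_1D_-/2$, the claim follows. ∎

**Proof of Corollary 6.1.** The operator (1) has $\|S\|_{\rm op}\le\|S\|_{\rm F}=1$, so Theorem 5.1(i) gives the upper bound.

For the lower bound, apply Lemma A.3 with $q$ the largest power of two not exceeding $c_2\varepsilon^{-2}\log_2^{-28}(1/\varepsilon)$. For a small absolute constant $c_2$, we have $C_1\sqrt q\,b^{14}\varepsilon\le1/4$, and hence $e(H)\ge q^2/2$.

Replacing each target node by $w$ nonadjacent twins multiplies $\sqrt{2|E|}$ by $w$ and preserves the energy and all risks. Adding isolated nodes with zero data preserves them too. The target can therefore be made arbitrarily large and sparse. ∎

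**Proof of Corollary 6.2.** These targets have $\|S\|_{\rm op}=1$ and $\|S\|_{\rm F}^2=N/\deg\le1/\rho$, which gives the upper bound.

For the lower bound, repeat the proof of Theorem 5.1(ii) with $\theta=1$ and with $1/(2\rho)$ in place of $\kappa^2$ in (14). The target is regular and its shift is $A/\deg$. Its ratio of degree to number of nodes is $|J|(q-1)2^{-m}\ge2^{b-m-1}\ge\rho$. Lemma 5.2 gives
$$e(H)\ge\frac18\min\Big\{\frac{q^2}{2\rho},\ q^{h+1}\Big\}.\qquad∎$$
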